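# Guarded Anderson acceleration can make iteratively reweighted ℓ₁ climb to a strict saddle point with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarded Anderson accelerated iteratively reweighted ℓ₁ algorithm (Guard AAIRL1) has stationary cluster points, and its local analysis assumes that the limit is a nondegenerate minimizer. We show that random initialization cannot justify this assumption. Fix any exponent $p\in(0,1)$, any memory, any uniform geometric smoothing schedule, and any guard parameters with averaging weight $\eta<1$. We construct an $\ell_p$-regularized least squares problem on which the following holds, with probability as close to one as desired over a standard Gaussian initial point. The unaccelerated algorithm converges to the unique global minimizer, which has one nonzero entry. Guard AAIRL1 converges R-linearly, with bounded mixing coefficients, to a strict saddle point with as many negative eigenvalues as desired. It converges from below: all late iterates have a smaller objective value than their limit, even when the guard is monotone. The instance is large and is tuned to the parameters. The Anderson subproblem is solved exactly, without regularization.

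## 1 Introduction

We study where an accelerated reweighting method ends up when it is applied to

$$\min_{x\in\mathbb R^n}F(x):=f(x)+\sum_{i=1}^n|x_i|^p,\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad 0<p<1.\tag{P}$$

The iteratively reweighted ℓ₁ algorithm (IRL1) replaces the penalty by a weighted ℓ₁ norm, using a smoothing parameter that tends to zero. Li [1] applied sliding-window Anderson acceleration to this iteration and protected it with the nonmonotone test of Zhang and Hager [2]. The global result of [1] is that cluster points of the guarded method are stationary. The local linear rate needs a positive definite Hessian on the support [1, Assumption 3(i)]. That assumption is motivated there by the ability of IRL1 to avoid strict saddle points. Li, Bai, Wang and Wang [3] extended the local analysis to other nonsmooth methods, again near a contractive fixed point.

Avoidance is known for many related algorithms. Lee et al. [4] proved it for a broad class of first-order methods, and O'Neill and Wright [5] for the heavy-ball method. Bai, Hu, Wang and Yang [6] proved it for damped IRL1. Recent work covers nonautonomous iterations [7] and sparse problems without strict complementarity [8].

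Anderson acceleration is a root-finding method, so it need not share this property. With full memory it is essentially GMRES on linear problems [9], and it can converge for noncontractive maps [10]. These facts do not determine what a guarded method with short memory does from a distant random point, when the map changes at every iteration. The cycles of Mai and Johansson [11] and of Quartz, Liu and De Sterck [12] concern unguarded acceleration. The globalization of Bian and Li [13] concerns contractive and nonexpansive maps.

### 1.1 Main contributions

We consider Guard AAIRL1 with $\eta<1$, in exact arithmetic and with the unregularized Anderson subproblem.

1) We show that the first-order conclusion of [1, Theorem 2] cannot be improved to a second-order one with any fixed positive probability. For each choice of the parameters there is an instance of (P) on which Guard AAIRL1 converges to a strict saddle point from a Gaussian start with probability at least $1-\zeta$. From the same starts, IRL1 finds the global minimizer (Theorem 2).

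2) We identify the mechanism (Theorem 1). Shrinking the smoothing parameter lowers the merit function for free, which pays for uphill steps. Moreover, the guard uses the maximum norm, while the Anderson step minimizes the Euclidean norm. Each accepted step damps many unstable coordinates and excites one stable coordinate, and the guard then rejects steps until the window is refreshed. The iterates approach the saddle from below, which is impossible for any method that decreases $F$.

3) The example keeps the other usual hypotheses. The loss is a strongly convex quadratic, the step size is $1/\|A\|^2$, the saddle is nondegenerate, and the mixing coefficients are bounded.

The formula in Lemma 2(i) is a known GMRES identity; see [14]. The inversion it describes underlies the two-step behavior of restarted methods [15, 16]. The idea of funneling a random start toward saddle points is due to Du et al. [17], who used it to slow down gradient descent.

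### 1.2 Notation and preliminaries

Let $w(t)=pt^{p-1}$ and $S(v,w)=\operatorname{sign}(v)(|v|-w)_+$. A point is stationary if $\nabla_if(x)+\operatorname{sign}(x_i)w(|x_i|)=0$ whenever $x_i\ne0$. It is a *strict saddle point* if, in addition, the Hessian of $F$ on its support has a negative eigenvalue. For $\epsilon>0$ and $L\ge\|A\|^2$, set

$$\begin{aligned}F(x,\epsilon)&=f(x)+\textstyle\sum_i(|x_i|+\epsilon)^p,\\ H_i(x,\epsilon)&=S\big(x_i-\nabla_if(x)/L,\ w(|x_i|+\epsilon)/L\big),\\ \chi(x,\epsilon)&=\max_i\operatorname{dist}\big(-\nabla_if(x),\ w(|x_i|+\epsilon)\,\partial|x_i|\big).\end{aligned}$$

IRL1 is the iteration $x^{k+1}=H(x^k,\epsilon_k)$ with $\epsilon_k=\mu^k\epsilon_0$. We have set the regularization parameter $\lambda$ to one. Other values reduce to this one by scaling, provided the weights in $\chi$ carry the factor $\lambda$.

**Algorithm 1 (Guard AAIRL1 [1]).** The parameters are $m\ge1$, $\mu,\beta\in(0,1)$, $\eta\in[0,1)$ and $\epsilon_0>0$. For $k=0,1,\dots$:

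1. Set $H^k=H(x^k,\epsilon_k)$, $r^k=H^k-x^k$, $F^k=F(x^k,\epsilon_k)$ and $\chi_k=\chi(x^k,\epsilon_k)$.
2. Set $E^k=\sum_{j\le k}\eta^{k-j}F^j\big/\sum_{j\le k}\eta^{k-j}$.
3. Let $\alpha^k$ be any minimizer of $\|\sum_j\alpha_jr^j\|$ subject to $\sum_j\alpha_j=1$, over the *window* $\max(0,k-m)\le j\le k$. Set $\hat x=\sum_j\alpha^k_jH^j$.
4. If $F(\hat x,\epsilon_{k+1})\le E^k-\beta\chi_k$, *accept*: $x^{k+1}=\hat x$. Otherwise *reject*: $x^{k+1}=H^k$.

By the usual majorization argument, an unaccelerated step gives $F^{k+1}\le F^k-\frac L2\|x^{k+1}-x^k\|^2$. Also

$$E^{k+1}=\eta_kE^k+(1-\eta_k)F^{k+1},\qquad \eta/2\le\eta_k\le\eta.\tag{1}$$

Induction gives $F^k\le E^k$ and $E^{k+1}\le E^k$.

**Scaling.** Take a symmetric matrix $0\preceq G\prec I$, a vector $c$ and a number $B>0$. With $X=\beta/B$, define

$$A=X^{p/2-1}(I-G)^{1/2},\qquad b=X^{p/2}(I-G)^{-1/2}c,\qquad L=X^{p-2}.\tag{2}$$

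From now on we measure $x$ and $\epsilon$ in units of $X$, and $F$ in units of $X^p$. Then $F\ge0$, $L=1$ and $\nabla f(x)=(I-G)x-c$. The smoothing parameter becomes $\delta_k=B\mu^k\epsilon_0/\beta$, and an initial point $\xi$ becomes $x^0=B\xi/\beta$. The map and the test become

$$H_i(x,\delta)=S\big((Gx+c)_i,\ w(|x_i|+\delta)\big),\qquad F(\hat x,\delta_{k+1})\le E^k-B\chi_k.$$

The construction uses constants $h$ (small), $K$ (large), $g$ (small), $T$ (large) and $B$ (large), chosen in this order. The symbols $C$ and $\asymp$ involve constants that depend only on $p$ and the parameters of Algorithm 1. The symbols $O$ and $o$ refer to $B\to\infty$ with $h,K,g,T$ fixed, and are uniform in $k$.

## 2 Guard AAIRL1 near a strict saddle point

### 2.1 The instance

The function $t+w(t)$ is minimized at $t_f=(p(1-p))^{1/(2-p)}$. Denote its minimum by $c_f$, so that

$$t+w(t)\ge c_f\qquad(t>0).\tag{3}$$

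Let $\rho_+=\frac12(1+\eta+(1-\eta)\mu^p)<1$. Let $\rho_-=\eta/3$ if $\eta>0$, and $\rho_-=\mu^p/2$ if $\eta=0$. Fix $\gamma\in(0,p/8]$ with $\gamma^{1/(4m+1)}\le\rho_-$, and define $\iota\in(0,1)$ by $\rho_+=\gamma^\iota$.

The variable is $x=(y,z,t,u)$. The saddle point is supported on $y$. The other three parts bring a random start to it and then vanish.

**The support.** The vector $y=(y_0,\dots,y_{mK})$ has a scalar block $y_{(0)}=y_0$ and blocks $y_{(1)},\dots,y_{(m)}\in\mathbb R^K$. Put $\gamma_0=\gamma$, $\gamma_i=1+ih$ for $1\le i\le m$, and
$$M=\operatorname{diag}(\gamma_0,\gamma_1I_K,\dots,\gamma_mI_K).$$
For $0<g\le\gamma/2$, set

$$y_l^*=\Big(\frac{p(1-p)}{M_{ll}-g}\Big)^{1/(2-p)},\qquad c_l=(1-g)y_l^*+w(y_l^*).$$

Let $Y\ge c_f$ bound all these numbers, independently of $g$.

**The controls.** Define the following constants, which do not depend on $g$:

$$\bar\kappa=3Y/t_f,\quad Y'=2(Y+\bar\kappa c_f),\quad w(\delta_*)=Y',\quad \Delta_z=\tfrac12\big(w(t_f)-w(t_f+\delta_*)\big).$$

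Note that $\Delta_z<c_f/2$. We require $g(c_f+Y')\le\Delta_z/2$. To each $y_l$ we attach a vector $z_l\in\mathbb R^{K'}$, where $K'=\lceil\bar\kappa^2/g^2\rceil$.

**The timer and the brake.** The timer $t$ is a scalar. The brake is $u\in\mathbb R^{2T+1}$. Let $\sigma=\sqrt{(1+\max(\eta,\mu))/2}$ and fix $\sigma<a<a'<1$. Let $a_0,\dots,a_{2T}$ be the extreme points of the Chebyshev polynomial $\mathcal T_{2T}$, transplanted to $[a,a']$. By Lagrange interpolation, every polynomial $q$ with $\deg q\le2T$ and $q(1)=1$ satisfies

$$\max_i|q(a_i)|\ge\mathcal T_{2T}\Big(\frac{2-a-a'}{a'-a}\Big)^{-1}\ge\sigma^{T/2}.\tag{4}$$

The second inequality holds for all $T$ once $a'$ is close enough to one. Thus $a$ and $a'$ depend only on $\eta$ and $\mu$.

We define $G$ and $c$ by listing the components of $Gx+c$:

$$\begin{aligned}y_l:&\quad gy_l-\kappa_l\mathbf 1^\top z_l/K'+c_l,&\qquad t:&\quad c_f-\Delta_t,\\ z_l:&\quad gz_l+(c_f-\Delta_z-\kappa_ly_l/K')\mathbf 1,&\qquad u_i:&\quad a_iu_i.\end{aligned}\tag{5}$$

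The numbers $\kappa_l\in[0,\bar\kappa]$ and $\Delta_t\in[0,c_f]$ will depend on $B$. Everything in this section is uniform in them. Since $\kappa_l/\sqrt{K'}\le g$, the $(y,z,t)$-block of $G$ lies between $0$ and $2gI$. Hence $0\preceq G\preceq a'I$.

**Lemma 1.** *Let $h$ and $g$ be small.*

(i) *The point $x^*=(y^*,0,0,0)$ is stationary. Its Hessian on the support is $I-M$, which is nonsingular and has $mK$ negative eigenvalues.*

(ii) *The point $x^\circ$ whose only nonzero entry is $y_0=y_0^*$ is the unique global minimizer of $F$.*

*Proof.* Part (i) follows from the definitions of $y^*$ and $c_l$. For (ii), up to a constant,

$$F(x)=\sum_i\Big[\tfrac12(1-G_{ii})x_i^2-c_ix_i+|x_i|^p\Big]+\sum_l\kappa_ly_l\mathbf 1^\top z_l/K'.$$

The $l$th coupling term is at least $-gY\|z_l\|_1-\frac g2\big((y_l-x^\circ_l)^2+\|z_l\|^2\big)$. This gives a separable lower bound that is exact at $x^\circ$. We show that each of its terms is minimized only at $x^\circ$.

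Integrating (3) gives $\min_{v>0}(v/2+v^{p-1})>c_f$. So there is $\Delta_0>0$, depending only on $p$, such that

$$\tfrac12(1-\Delta_0)v^2-(c_f+\Delta_0)|v|+|v|^p>0\qquad(v\ne0).\tag{6}$$

For $l\ge1$ we have $c_l\to c_f$ as $h,g\to0$. Thus (6) covers these coordinates, as well as $z$ and $t$. The terms in $u$ are clearly positive away from zero.

For $y_0$ we use, for $v\in\mathbb R$ and $v_*>0$,

$$|v|^p-v_*^p-w(v_*)(v-v_*)\ge-(1-p)v_*^{p-2}(v-v_*)^2.$$

After scaling to $v_*=1$, this reads $|v|^p+(1-p)v^2\ge(2-p)v$, which follows from the weighted AM–GM inequality. Since $(1-p)(y_0^*)^{p-2}\le\gamma/p\le\frac18$, the term in $y_0$ exceeds its value at $y_0^*$ by at least $(\frac38-g)(y_0-y_0^*)^2$. ∎

### 2.2 Local property of the Anderson step

Let $\ell_i=\prod_{j\ne i}(1-\gamma_j)/(\gamma_i-\gamma_j)$ for $0\le i\le m$. For small $h$ we have $\ell_0\asymp h^m$ and $|\ell_i|\asymp1$ for $i\ge1$. Define $P$ by $\ell_0=\gamma^{2P}$. Then $P\to\infty$ and $hP\to0$ as $h\to0$. For $s\in\mathbb R^{1+mK}$ with nonzero blocks, define

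$$\Phi(s)_{(i)}=\Big(\sum_{j=0}^m\frac{\ell_j^2}{\|s_{(j)}\|^2}\Big)^{-1}\frac{\ell_i\,s_{(i)}}{\|s_{(i)}\|^2}.$$

Fix $\pi\in[1,2]^{m+1}$. For $\nu\in\mathbb Z$ and $\varsigma=\pm1$, we say that $s$ has *type* $(\nu,\varsigma)$ with *defect* at most $d$ if, for some $R>0$,

$$\Big|\log\frac{\|s_{(i)}\|}{R|\ell_i|^{1/2}\gamma_i^\nu\pi_i^\varsigma}\Big|\le d\quad(0\le i\le m),\qquad\Big|\log\frac{\sqrt K\,|s_l|}{\|s_{(i)}\|}\Big|\le d\quad(l\text{ in block }i\ge1).$$

The map $M$ sends type $(\nu,\varsigma)$ to $(\nu+1,\varsigma)$, and $\Phi$ sends it to $(-\nu,-\varsigma)$. Neither map increases the defect.

**Lemma 2.** *Let $h$ be small, and let $s$ have nonzero blocks.*

(i) *The vectors $s,Ms,\dots,M^ms$ are linearly independent, and $\Phi(s)$ is the point of least norm in their affine hull.*

(ii) *For almost every $\pi$ the following holds. If $s$ has some type with defect zero and $1\le j\le m$, then $M^js,\dots,M^ms,M\Phi(s),\dots,M^j\Phi(s)$ are linearly independent.*

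(iii) *If $s$ has type $(\nu,\varsigma)$ with $|\nu|\le4P$ and defect at most one, then*
$$\|s_{(i)}\|\asymp\gamma^{-P-\nu}|s_0|\quad(i\ge1),\qquad|\Phi(s)_0|\asymp\gamma^{-2\min(P,\nu)}|s_0|.$$
*If $K$ is large in terms of $h$, then also $\|s\|_\infty=|s_0|$.*

*Proof.* (i) Independence follows from the Vandermonde determinant. The affine hull consists of the vectors $q(M)s$ with $\deg q\le m$ and $q(1)=\sum_i\ell_iq(\gamma_i)=1$. Minimizing $\sum_iq(\gamma_i)^2\|s_{(i)}\|^2$ under this constraint gives $\Phi(s)$.

(ii) Write the vectors in the orthonormal basis formed by the normalized blocks of $s$. After rescaling rows and columns, row $i$ is

$$(\gamma_i^jZ_i,\dots,\gamma_i^mZ_i,\ \gamma_i\ell_i,\dots,\gamma_i^j\ell_i),\qquad Z_i=|\ell_i|\gamma_i^{2\nu}\pi_i^{2\varsigma}.$$

The determinant is a polynomial in $Z$. Its coefficient of $Z_0\cdots Z_{m-j}$ is a nonzero multiple of a product of two Vandermonde determinants. So it vanishes only for a null set of $\pi$. There are countably many triples $(j,\nu,\varsigma)$.

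(iii) For $i\ge1$ we have $\gamma_i^\nu\asymp1$, which gives the first estimate. Substituting it into $\Phi$ gives $|\Phi(s)_0|\asymp|s_0|/(\gamma^{2P}+\gamma^{2\nu})$. Finally, $|s_l|\le C\gamma^{-5P}|s_0|/\sqrt K$ for $l\ge1$. ∎

We fix $\pi$ as in (ii) and take $K$ as in (iii).

### 2.3 Local convergence to the saddle point

Along a run of Algorithm 1, put

$$e^k=y^k-y^*,\qquad s^k=(M-I)e^k,\qquad\theta_k=\frac{E^k-F(x^*)}B,\qquad\omega_k=\theta_k+B\delta_k^{1-p}.$$

Let $s^\circ$ have type $(1-\lceil P\rceil,1)$, defect zero and $|s_0^\circ|=\gamma^{-2P}$. Choose its signs so that all entries of $e^\circ=(M-I)^{-1}s^\circ$ are negative.

**Theorem 1.** *Let $h$ be small and $K$ large. Consider runs of Algorithm 1 on (5) along a sequence $B\to\infty$, and times $\tau=\tau(B)\ge m$ such that*

(a) *$\theta_\tau>0$ and $\omega_\tau\to0$;*

(b) *$t^\tau=0$, and $z^k=0$, $u^k=0$ for $\tau-m\le k\le\tau$;*

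(c) *$s^{\tau-j}=\theta_\tau(M^{-j}s^\circ+o(1))$ for $0\le j\le m$.*

*Then, for all large $B$, $x^k\to x^*$ R-linearly. For every $k\ge\tau$, $F(x^k)<F(x^*)$ and $\|\alpha^k\|_1=O(1)$. Infinitely many steps are accepted, and after time $\tau$ they are at most $3P$ iterations apart.*

*Proof.* Split the iterations from $\tau$ on into cycles, each ending with an accepted step. We prove by induction that the first index $k$ of each cycle has two properties.

- The point $x^k$ is supported on $y$. The vector $s^k$ has type $(1-\nu,\varsigma)$ and defect $o(1)$, where
$$\frac P4\le\nu\le\Big(1+\frac3{4m}\Big)P,\qquad|s_0^k|\asymp\gamma^{-2Q}\theta_k,\qquad Q=\min(P,\nu).\tag{7}$$
- If $k>\tau$, then $s^{k-m},\dots,s^k$ equal $Ms,\dots,M^ms,M\Phi(s)$ up to $O(\omega_k\theta_k)$, for some $s$ of type $(\nu,-\varsigma)$ and defect $o(1)$.

By (b) and (c), these hold at $k=\tau$ with $\nu=\lceil P\rceil$. We will follow a cycle for at most $3P$ iterations, so the constants below are uniform.

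*Step 1: one iteration.* Let $j$ be an index in the cycle, with $x^j$ supported on $y$, $e^j=O(\theta_j)$ and $\omega_j=o(1)$. Let $n_0$ be the number of zero entries of $x^*$. Then

$$B\theta_j\ge F^j-F(x^*)\ge n_0\delta_j^p-O(\theta_j^2).$$

Hence

$$n_0\delta_j^p\le(1+o(1))B\theta_j,\qquad\delta_j=O(\omega_j\theta_j).\tag{8}$$

Since $w(\delta_j)\to\infty$, the zero coordinates remain zero under $H$ and contribute nothing to $\chi_j$. Taylor expansion on the support gives

$$H^j_y-y^*=Me^j+O(\omega_j\theta_j),\qquad r_y^j=s^j+O(\omega_j\theta_j),\qquad\chi_j=\|r^j_y\|_\infty.\tag{9}$$

The first two expansions hold for the whole window, with the same error bound. By Lemma 2(iii), $\chi_j=(1+o(1))|s_0^j|$.

Up to signs, scaling and a relative error $o(1)$, the $y$-parts of the residuals in the window form one of finitely many families from Lemma 2(i)–(ii). Their least singular value is therefore at least a fixed multiple of $\theta_j$. The optimal value of the Anderson subproblem is at most $\|r^j\|=O(\theta_j)$. It follows that $\alpha^j=O(1)$ and $\hat y-y^*=O(\theta_j)$.

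The candidate has $\hat z=0$ and $\hat u=0$. By (6), a nonzero $\hat t$ can only increase $F$. Thus $F(\hat x,\delta_{j+1})\ge F(x^*)-O(\theta_j^2)$. If $j\ge\tau+m$, then $\hat t=0$ and

$$F(\hat x,\delta_{j+1})-F(x^*)=\mu^pn_0\delta_j^p+o(B\theta_j).\tag{10}$$

Together with (8), this gives

$$\begin{aligned}&\text{step }j\text{ is rejected if }\chi_j>2\theta_j,\\&\text{step }j\text{ is accepted if }\chi_j\le\tfrac12(1-\mu^p)\theta_j\text{ and }j\ge\tau+m.\end{aligned}\tag{11}$$

Formula (10) also holds with $H^j$ in place of $\hat x$. So if step $j$ is rejected, or if $j\ge\tau+m$, then (1) gives

$$\frac{\theta_{j+1}}{\theta_j}=\eta_j+(1-\eta_j)\mu^p\frac{n_0\delta_j^p}{B\theta_j}+o(1)\in[\rho_-,\rho_+].\tag{12}$$

The upper bound uses (8). The lower bound uses $\eta_j\ge\eta/2$ when $\eta>0$. When $\eta=0$ we have $E^j=F^j$, so the last fraction is $1+o(1)$.

*Step 2: the length of a cycle.* Suppose the first $j\le3P$ steps of the cycle have been rejected. By (7), (9), (12) and the choice of $\gamma$,

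$$C^{-1}\gamma^{(1-\iota)j-2Q}\le\frac{\chi_{k+j}}{\theta_{k+j}}\le C\gamma^{\frac{4m}{4m+1}j-2Q}.$$

By (11), the number $N$ of iterations in the cycle satisfies

$$2(1+\iota)Q-C\le N\le\Big(2+\frac1{2m}\Big)Q+C.\tag{13}$$

Since $P/4\le Q\le P$, we have $m+2\le N\le3P$ for small $h$.

*Step 3: the next cycle.* Let $k'=k+N-1$ be the accepted iteration, and let $s=s^{k'-m}$. Its type is $(\nu',\varsigma)$ with $\nu'=N-m-\nu$. From (7) we have $2Q-\nu\ge P/4$. Hence (13) gives

$$\frac P4+\frac{\iota P}2-C\le\nu'\le\Big(1+\frac1{2m}\Big)P+C.$$

For small $h$, the index $\nu'$ lies in the interval in (7).

The residuals in this window are supported on $y$ and equal $s,Ms,\dots,M^ms$ up to $O(\omega_k\theta_k)$. A least squares problem of full rank depends smoothly on its data. So Lemma 2(i) and (9) give

$$s^{k'+1}=M\Phi(s)+O(\omega_k\theta_k).$$

Step $k'-1$ was rejected and step $k'$ was accepted, so (11) gives $|s_0|\asymp\theta_{k'}$. Lemma 2(iii) now gives (7) for the next cycle. The constants obtained here do not depend on those of the previous cycle.

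All entries of the vectors involved have exact order $\theta_k$, so a cycle increases the defect by $O(\omega_k)$. By (12), $\sum_{k\ge\tau}\omega_k=O(\omega_\tau)=o(1)$. The defect therefore stays $o(1)$ uniformly in time, which closes the induction. In particular, $\|x^k-x^*\|=O(\rho_+^{k-\tau}\theta_\tau)$.

*Step 4: convergence from below.* For $k\ge\tau$,

$$F(x^k)-F(x^*)=\frac{(s_0^k)^2}{2(1-\gamma)}-\sum_{i=1}^m\frac{\|s^k_{(i)}\|^2}{2ih}+O(\theta_k^3).$$

The type index of $s^k$ is at least $-(1+\frac3{4m})P$. By Lemma 2(iii) and $\gamma^{2P}\asymp h^m$, we get $\|s_{(1)}^k\|^2\ge C^{-1}h^{3/4}(s_0^k)^2$. Also $|s_0^k|$ has exact order $\theta_k$. The right-hand side is therefore negative for small $h$ and large $B$. ∎

## 3 Convergence to the saddle point from a random start

We now choose $\kappa_l$ and $\Delta_t$ so that most runs satisfy the hypotheses of Theorem 1. Put

$$\tau'=\Big\lceil\frac{2\log B}{\log(1/a')}\Big\rceil,\qquad\tau=\lceil C_0\log B\rceil.$$

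Since $a'>\mu$, we have $\delta_{\tau'}=O(1/B)$. Choose $C_0$, depending only on $p$, $\mu$ and $\eta$, so that

$$\tau\ge2\tau',\qquad B\delta_\tau^{1-p}\to0,\qquad B^2\eta^{\tau-\tau'}\to0.\tag{14}$$

### 3.1 A reference orbit

Let $\bar x^k$ be the IRL1 orbit from $\bar x^0=(y^*,c_f\mathbf 1,c_f,0)$. Define $\bar F^k$ and $\bar E^k$ along it as in Algorithm 1. Define $t_\flat<t_f$ by $w(t_\flat)=2c_f$, and put

$$D=\delta_\tau^p+\tfrac12\eta(1-\eta)t_\flat^2.$$

We use the Poincaré–Miranda theorem [18]: a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $l$, its $l$th component has opposite signs on the two faces normal to the $l$th axis.

**Lemma 3.** *For each large $B$, the numbers $\kappa_l$ and $\Delta_t$ can be chosen so that the following hold.*

(i) *$\|\bar x^k\|_\infty\le Y'$ for all $k$, and $\bar z^k=0$ for $k\ge\tau-m-1$.*

(ii) *$\bar t^k\ge\bar t^{\tau-1}=t_\flat$ for $k<\tau$, $\bar t^\tau=0$, and $\Delta_t\ge1/(C\tau^2)$.*

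(iii) *The number $\theta=(\bar E^\tau-F(x^*))/B$ satisfies $D/(2B)\le\theta=O(B^{p-1})$ and $\delta_\tau=o(\theta)$. Moreover, $\bar y^{\tau-j}-y^*=\theta(M^{-j}e^\circ+o(1))$ for $0\le j\le m$.*

*Proof.* (i) The entries of $\bar z_l^k$ are equal, and we write $\bar z_l^k$ for their common value. Suppose $|\bar y_l^k|\le Y'$ and $0\le\bar z_l^k\le c_f$. Then the $y_l$-component of (5) has modulus at most $Y'$, and the $z_l$-component lies in $[c_f-\frac32\Delta_z,\,c_f-\frac12\Delta_z]$. So these bounds persist. The timer stays in $[0,c_f]$, and $\bar u^k=0$. By (3),

$$\bar z_l^{k+1}\le(\bar z_l^k+\delta_k-\Delta_z/2)_+.$$

Hence $\bar z^k=0$ for $k\ge\tau'+O(1)$, whatever the $\kappa_l$.

(ii) The timer map is nondecreasing in $t\ge0$ and in $\delta$, and $\bar t^1\le\bar t^0$. So $\bar t^k$ is nonincreasing. For $\Delta_t=0$ it stays at least $t_f$, and for $\Delta_t=c_f$ it vanishes at once. By continuity, some $\Delta_t$ gives $\bar t^{\tau-1}=t_\flat$. Then $\bar t^\tau=0$, because $w(t_\flat+\delta_{\tau-1})>c_f$.

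On $[t_\flat,t_f]$ we have $t+w(t)\le c_f+C(t-t_f)^2$. Thus $\varphi_k=(t_f-\bar t^k)_+$ satisfies $\varphi_0=0$ and $\varphi_{k+1}\le\varphi_k+C\varphi_k^2+\Delta_t$ for $k<\tau$. If $\Delta_t\le1/(4C\tau^2)$, induction gives $\varphi_k\le2k\Delta_t=o(1)$. This contradicts $\varphi_{\tau-1}=t_f-t_\flat$.

(iii) The sequences $\bar y_l^k$ and $\bar z_l^k$ depend only on $\kappa_l$, and do so continuously. If $\kappa_l=0$, monotonicity gives $\bar y_l^k\ge y_l^*$ for all $k$.

Let $k_*$ be the first index with $\delta_{k_*}\le\delta_*$. For $k<k_*$, the bound $\bar z_l^k\ge t_f$ implies

$$\bar z_l^{k+1}\ge c_f-\tfrac32\Delta_z-w(t_f+\delta_*)\ge t_f.$$

So $\bar z_l^{k_*}\ge t_f$. The quantity $g\bar y_l^{k_*}-\kappa_l\bar z_l^{k_*}+c_l$ is positive at $\kappa_l=0$ and at most $Y-3Y+Y<0$ at $\kappa_l=\bar\kappa$. It therefore vanishes at some $\hat\kappa_l$. For this value, $\bar y_l^k=0$ for all $k>k_*$, because $w(\delta_k)\ge Y'$.

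On the box $\prod_l[0,\hat\kappa_l]$, define

$$\theta(\kappa)=\max\{\bar E^\tau-F(x^*),\,D/2\}/B.$$

This function is continuous. It is $O(B^{p-1})$, since $\bar E^\tau\le\bar F^0=O(B^p)$. The $l$th component of

$$\kappa\mapsto\bar y^{\tau-m}-y^*-\theta(\kappa)M^{-m}e^\circ$$

is positive when $\kappa_l=0$ and negative when $\kappa_l=\hat\kappa_l$. Choose $\kappa$ to be a zero of this map.

By (14), $\delta_\tau\le2B\delta_\tau^{1-p}\theta(\kappa)=o(\theta(\kappa))$. Taylor expansion over the last $m$ steps gives the stated form of $\bar y^{\tau-j}$, with $\theta(\kappa)$ in place of $\theta$.

It remains to see that $\theta(\kappa)=\theta$. The values $\bar F^k$ are nonincreasing, and $\bar F^{\tau-1}\ge\bar F^\tau+t_\flat^2/2$ by (ii). The weight of $\bar F^{\tau-1}$ in $\bar E^\tau$ is at least $\eta(1-\eta)$. Also $\bar F^\tau-F(x^*)\ge\delta_\tau^p-O(\theta(\kappa)^2)$. Hence

$$\bar E^\tau-F(x^*)\ge D-O(\theta(\kappa)^2).$$

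If the left side were below $D/2$, then $\theta(\kappa)=D/(2B)$, contradicting this inequality for large $B$. ∎

We fix these values of $\kappa_l$ and $\Delta_t$. The next lemma says that unaccelerated steps forget the initial point.

**Lemma 4.** *Let $g$ be small enough, independently of $T$. Suppose that $\|x^T\|=O(B)$ and that steps $T,\dots,\tau-1$ are unaccelerated. Then $u^k=0$ for $\tau'\le k\le\tau$, and*

$$(y^k,z^k,t^k)=(\bar y^k,\bar z^k,\bar t^k)+o(\delta_\tau)\qquad\text{whenever }k\le\tau\text{ and }\delta_k\le B^{-1/2}.$$

*In particular, hypothesis (b) of Theorem 1 holds.*

*Proof.* We have $\|u^{k+1}\|\le a'\|u^k\|$, so $u^{\tau'-1}=O(1/B)$. The weights of these coordinates tend to infinity, so $u^k=0$ from $\tau'$ on.

The other coordinates evolve independently of $u$. While $|w'(\delta_k)|\le g$, their map is $3g$-Lipschitz in the Euclidean norm. This lasts for $\log B/\log(1/\mu)-O(1)$ steps.

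Afterwards we use the maximum norm on the ball of radius $Y'+1$. The absolute row sums of $G$ are at most $1+\bar\kappa$, so the components of (5) are bounded there by some $Y''$ independent of $g$. A coordinate of $H$ vanishes when its weight is at least $Y''$, and $|w'|$ is bounded on $\{w\le Y''\}$. The map thus has a Lipschitz constant $\Lambda\ge1$ independent of $g$, $T$ and $\delta$.

The distance between the two orbits at the stated times is therefore

$$O\big(B^{\,1+C_0\log\Lambda-\log(1/(3g))/\log(1/\mu)}\big).$$

Since $\delta_\tau$ is bounded below by a fixed power of $B$, this is $o(\delta_\tau)$ for small $g$. The bound also keeps the orbit inside the ball. Finally, coordinates of size $o(1)$ are set to zero in one step, and $t^{\tau-1}=t_\flat+o(1)$. With Lemma 3(i), this gives (b). ∎

### 3.2 The first iterations of Guard AAIRL1

We do not determine which early steps are accepted. Instead we show that acceleration cannot remove the brake quickly, and that the brake then forces rejections.

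**Lemma 5.** *Let $\zeta\in(0,1)$ and let $T$ be large. There are a sequence $B\to\infty$ and a compact set $\Omega\subset\mathbb R^n$ of standard Gaussian measure at least $1-\zeta$ with the following property. For all large $B$ in the sequence and all $\xi\in\Omega$, Algorithm 1 started at $x^0=B\xi/\beta$ rejects every step with $T\le k<\tau$.*

*Proof.* Choose a sequence $B\to\infty$ along which $G$ converges to some $G_\infty$.

*Step 1: a linear limit.* Fix any pattern of acceptances and rejections for the first $T$ steps. Put $\tilde r^0=-(I-G_\infty)\xi/\beta$. At a rejection, let $\tilde r^{k+1}=G_\infty\tilde r^k$. At an acceptance, let $\tilde r^{k+1}$ be $G_\infty$ times the point of least norm in the affine hull of the window. Then $\tilde r^k=q_k(G_\infty)\tilde r^0$, where $q_k(1)=1$ and $\deg q_k\le k$.

We claim that $\deg q_k=k$ for all $k\le T$, almost surely. The moments $\mathfrak m_j=\langle\tilde r^0,G_\infty^j\tilde r^0\rangle$, $0\le j\le2T$, have a joint density. Indeed, given the other coordinates of $\xi$, they are an invertible affine function of the squares of its brake coordinates.

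Let $q_{j,k}$ be the polynomial giving the point of least norm in the affine hull of $\tilde r^j,\dots,\tilde r^k$. Assume inductively that each $q_{j,k}$, $j\le k$, has degree $k$ and is determined by $\mathfrak m_0,\dots,\mathfrak m_{2k}$. Then $q_{k+1}$ has degree $k+1$ and is determined by the same moments. For $j\le k$, the polynomial $q_{j,k+1}$ can have lower degree only if

$$\big\langle q_{j,k}(G_\infty)\tilde r^0,\ (q_{k+1}-q_{j,k})(G_\infty)\tilde r^0\big\rangle=0.$$

This equation determines $\mathfrak m_{2k+1}$ from the lower moments, so it has probability zero. The Gram matrix that defines $q_{j,k+1}$ involves only moments up to order $2k+2$. This proves the claim. Since the $a_i$ are distinct, all windows are almost surely linearly independent.

With probability at least $1-2/n$, we have $\|\xi\|\le n$ and $|\xi_i|\ge n^{-2}$ for all $i$. For large $T$, choose a compact set $\Omega$ of measure at least $1-\zeta$ on which these bounds hold and the claim holds for every pattern.

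It suffices to prove the lemma along subsequences on which $\xi=\xi_B$ converges in $\Omega$ and the actual pattern is constant. For $k\le T$ we have $H^k=Gx^k+O(1)$. By linear independence, the coefficients $\alpha^k$ converge. Hence $x^k/B\to-(I-G_\infty)^{-1}\tilde r^k$ for $k\le T$.

*Step 2: the brake dominates at some time.* Let $U_k=\|\tilde r^k\|$. Then $U_{k+1}\le a'U_k$ and $U_0\le n/\beta$. By (4),

$$U_T\ge(1-a')\sigma^{T/2}/(\beta n^2).$$

Let $k_1$ maximize $\sigma^{-k}U_k$ over $0\le k\le T$. Then $\sigma^{-k_1}\ge(1-a')n^{-3}\sigma^{-T/2}$. Since $n-2T$ does not depend on $T$, we get $k_1\ge T/3$ for large $T$.

By maximality, $U_j\le\sigma^{j-k_1}U_{k_1}$ for $j\le k_1$. The $(y,z,t)$-part of $\tilde r^{k_1}$ has norm at most $2gU_{k_1-1}\le U_{k_1}/2$. So its brake part has norm at least $U_{k_1}/2$.

Put $v_k=\|u^k\|_\infty$. It follows that $v_{k_1}/B$ has a positive limit and that, for large $B$,

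$$\|x^j\|\le C\sqrt n\,\sigma^{j-k_1}v_{k_1}\quad(j\le k_1),\qquad v_{k_1}\le Cn(a')^{T/3}B.\tag{15}$$

*Step 3: the brake forces rejections.* Let $k\ge k_1$. Suppose that steps $k_1,\dots,k-1$ were rejected and that $v_k\ge B^{1/8}$. For $k_1\le j<k$,

$$\sigma v_j\le av_j-w(v_j)\le v_{j+1}\le a'v_j.$$

In each such step, the norm of the $(y,z,t)$-part is multiplied by at most $2g<\sigma$ and increased by at most $\|c\|$. Together with (15), this gives

$$\|x^j\|\le V_j:=C\sqrt n\,\sigma^{j-k}v_k\qquad(0\le j\le k).$$

Here $V_j\ge B^{1/8}$, and $\delta_j=O(V_j)$ because $\mu<\sigma$. Thus $F^j\le V_j^2$ for large $B$. Since $\eta<\sigma^2$,

$$E^k\le Cnv_k^2\le Cn^2(a')^{T/3}Bv_k.$$

The largest brake coordinate gives $\chi_k\ge(1-a')v_k$. Fix $T$ so large that $Cn^2(a')^{T/3}<1-a'$. Then $E^k-B\chi_k<0$. Since $F\ge0$, step $k$ is rejected.

*Step 4: the timer takes over.* Let $k_2$ be the last index of this stretch with $v_{k_2}\ge B^{1/8}$. Then $v_{k_2}=O(B^{1/8})$, so $E^{k_2}=O(B^{1/4})$ and $\sigma^{k_2}=O(B^{-7/8})$. Since $\mu<\sigma^2$, we get $\delta_{k_2}=O(B^{-3/4})$.

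Let $k_2<k<\tau$, and suppose that steps $k_1,\dots,k-1$ were rejected. Lemma 4, applied to the unaccelerated orbit from $x^T$, and Lemma 3(ii) give $t^k>0$. By (3),

$$\chi_k\ge t^k+w(t^k+\delta_k)-c_f+\Delta_t\ge\Delta_t-\delta_k\ge\frac1{C\log^2B}.$$

Hence $B\chi_k>E^{k_2}\ge E^k$, and step $k$ is rejected. ∎

### 3.3 Global convergence to the saddle point

**Theorem 2.** *Let $p,\mu,\beta,\zeta\in(0,1)$, $\eta\in[0,1)$ and $\epsilon_0>0$, and let $m$ and $K_0$ be positive integers. There is an instance of (P), with $A$ square and invertible, that has the following two stationary points:*

- *a unique global minimizer $x^\circ$, which has exactly one nonzero entry;*
- *a strict saddle point $x^*$, whose Hessian on the support is nonsingular, with one positive eigenvalue and at least $K_0$ negative ones.*

*Take $L=\|A\|^2$ and $x^0\sim N(0,I)$. With probability at least $1-\zeta$, all of the following hold.*

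(i) *IRL1 converges to $x^\circ$.*

(ii) *Algorithm 1 converges R-linearly to $x^*$, and $F(x^k)<F(x^*)$ for all large $k$.*

(iii) *Algorithm 1 accepts infinitely many steps, with bounded gaps between them, and $\sup_k\|\alpha^k\|_1<\infty$.*

*The condition number of $A$ is bounded in terms of $\eta$ and $\mu$ alone.*

*Proof.* Take the instance (2), (5) with $K\ge K_0$ and the choices made above. The timer gives $G$ a zero eigenvalue, so $L=\|A\|^2$. The condition number of $A^\top A$ is $1/(1-a')$. Lemma 1 supplies $x^\circ$ and $x^*$.

We show that (i)–(iii) hold for every $\xi\in\Omega$ when $B$ is large in the sequence of Lemma 5. It is enough to consider an arbitrary sequence $\xi_B\in\Omega$. For both algorithms $F^k\le F^0=O(B^2)$, so $\|x^T\|=O(B)$. By Lemma 5, Lemma 4 applies to both.

For Algorithm 1, we compare $E^\tau$ with $\bar E^\tau$. On bounded sets, $F(\cdot,\delta)$ is Hölder continuous with exponent $p$, uniformly in $\delta$. So $F^k-\bar F^k=o(\delta_\tau^p)$ for $\tau'\le k\le\tau$. Therefore

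$$E^\tau-\bar E^\tau=o(\delta_\tau^p)+O(B^2\eta^{\tau-\tau'})=o(D).$$

For $\eta=0$ the second error term is absent. For $\eta>0$ it tends to zero by (14), while $D$ is bounded below.

By Lemma 3(iii), $\theta_\tau=(1+o(1))\theta$. Lemmas 3 and 4 and (14) now give hypotheses (a)–(c) of Theorem 1. This proves (ii) and (iii).

For IRL1, the point $x^\tau$ is supported on $y$, with $e^\tau=\theta(e^\circ+o(1))$ and $\delta_\tau=o(\theta)$. The coordinate $y_0$ starts near a fixed point with multiplier $\gamma<1$, and $\delta_k\to0$. So it converges to $y_0^*$. For $l\ge1$, concavity of $-w$ gives

$$0\le y_l^{k+1}\le\big(y_l^*+M_{ll}(y_l^k-y_l^*+\delta_k)\big)_+.$$

We have $M_{ll}>1$, $e_l^\circ<0$ and $\delta_\tau=o(\theta)$. Hence $y_l^*-y_l^k$ grows geometrically until $y_l^k=0$. The iterates stay bounded, so zero coordinates remain zero. Thus IRL1 converges to $x^\circ$. ∎

**Remark.** Theorem 2 includes the monotone guard $\eta=0$. It also includes the values $p=\frac12$, $m=15$, $\mu=0.9$, $\eta=0.85$, $\beta=10^{-11}$, $\epsilon_0=1$ and the Gaussian start used in the experiments of [1]. It is a worst-case statement about the data: the dimension is at least exponential in $m$, and the data are finely tuned and badly scaled. It makes no claim about random sensing matrices. The proof does not cover $\eta=1$, rounding errors, or the optional Tikhonov term of [1], because it needs the perturbations of the defect to be summable.
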